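# Sparse Sampling in the Fractional Fourier Domain: From $2KM$ to $(4+o(1))K$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavlíček and Bhandari showed that $2KM$ samples determine $K$ spikes observed through a kernel that is made of $M$ shifted sinc functions and is bandlimited in the fractional Fourier transform (FrFT) domain. We prove a hierarchy of sampling criteria whose first level is their bound. For all kernels and all off-grid spikes, $(4+o(1))K$ samples suffice when $M=o(\log K)$, and $(1+o(1))M$ suffice when $K=o(\log M)$. Both constants are optimal. For all $K$ and $M$, almost every kernel requires at most $4K$ samples. For every kernel of fixed length, we also give a time-domain algorithm that uses $(4+\varepsilon)K+O(1)$ samples.

**Index Terms:** Annihilation, Casoratian, fractional Fourier transform, sparse sampling.

## I. Introduction

The FrFT, which goes back to Condon [1], places the Fourier transform in a continuous family indexed by an angle $\theta$. It expands a signal in chirps, which become sinusoids at $\theta=\pi/2$. Two parts of its sampling theory are relevant here.

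**Bandlimited Signals.** Shannon's theorem extends to functions whose FrFT has compact support [2].

**Sparse Signals.** Spikes are not bandlimited, but finitely many filtered samples can determine them [3]. FrFT versions of this principle were first obtained by spectral estimation [4], [5]. Pavlíček and Bhandari then worked directly in time and obtained the following criterion, the best we know of for their model.

**Theorem 1** (Pavlíček–Bhandari [6]). *For a known kernel made of $M$ shifted sinc functions, $N\ge 2KM$ consecutive samples suffice to recover $K$ spikes.*

Their construction implicitly requires the spikes to be off the sampling grid, because its residues contain the factor $\sin(\pi t_k/T)$.

**Motivation and Contributions.** The proof in [6] treats $KM$ poles as independent unknowns, although only $K$ locations are free. It does not address whether the product $KM$ is necessary. Our contributions are the following.

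- Theorem 2 lowers the sample count for every kernel whenever $M\ge3$ and $M\ne2K+1$. It needs no separation between spikes.
- Theorem 3 gives a recovery algorithm for every kernel. For almost every kernel, the annihilating polynomial is read from a single null vector.
- Theorem 4 gives lower bounds. The worst-case sample count is $(1+o(1))(4K+M)$ whenever $\min(K,M)=o(\log\max(K,M))$.

Several tools come from other fields. Multiplying a relation by a slowly growing space of products before taking a Wronskian is Steinmetz's method [7]. Lemma 4 belongs to the Roth-type theory of differential equations [8], [9]; we need an explicit constant independent of the spike locations. The zero count in Lemma 2 follows Guruswami and Kopparty [10]. Lemma 5 is a discrete counterpart of the zero estimates for Chudnovsky's graded Padé approximants, as in Fischler and Rivoal [11]. The algorithm uses a block Macaulay matrix [12] and, as in list decoding [13], first confines the solution to a small subspace.

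## II. Mathematical Preliminaries

Let $\Pi_k$ denote the polynomials of degree less than $k$, and let $(\Delta v)[n]=v[n+1]-v[n]$. For spaces of functions, $VV'$ is the span of their pointwise products, and $V^0$ is the space of constants. We use multi-indices $\alpha,\beta$ and unit vectors $e_j$.

**Definition 1** (Chirp). For $\theta\notin\pi\mathbb Z$, put $\xi_\theta(t)=\exp(\jmath t^2\cot\theta/2)$.

**Definition 2** (Exponential Polynomial). This is a sequence on $\mathbb Z$ given by a finite sum $\sum_{\mu\neq0} v_\mu(n)\mu^n$, with polynomial *coefficients* $v_\mu$.

The coefficients are unique. Every finite-dimensional shift-invariant space of such sequences has the form $\bigoplus_\mu\Pi_{k_\mu}\mu^n$.

**Signal Model and Measurements.** Let $s_K=\sum_{k=0}^{K-1}c_k\delta(t-t_k)$, with distinct real $t_k$ and nonzero complex $c_k$. Put $\bar t_k=t_k/T$. A spike is *off-grid* if $\bar t_k\notin\mathbb Z$. The samples in [6] are
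$$y[n]=\xi_\theta^*(nT)\sum_k c_k\xi_\theta(t_k)\sum_{m=0}^{M-1}p_m\operatorname{sinc}(n-\bar t_k-m).$$
The weights $p_m\in\mathbb C$ are known. Write $d=M-1$, and assume $d\ge1$ and $p_0p_d\ne0$. Define
$$g[n]=(-1)^n\xi_\theta(nT)y[n],\quad h_m=(-1)^mp_m,\quad u_k[n]=(-1)^nc_k\xi_\theta(t_k)\operatorname{sinc}(n-\bar t_k).$$
With $u=\sum_ku_k$, we have for all integers $n$
$$g[n]=(h*u)[n],\qquad (n-\bar t_k)u_k[n]=\gamma_k:=-c_k\xi_\theta(t_k)\sin(\pi\bar t_k)/\pi.\tag{1}$$
Consequently,
$$Q(n)u[n]=P(n),\qquad Q(x)=\prod_k(x-\bar t_k),\qquad P(x)=\sum_k\frac{\gamma_kQ(x)}{x-\bar t_k}.\tag{2}$$
If some spike is off-grid, then $P\ne0$. If all are, then $P$ and $Q$ are coprime.

The filter annihilates the shift-invariant space
$$W=\{w:\mathbb Z\to\mathbb C\mid h*w=0\},\qquad\dim W=d.$$
Its elements are exponential polynomials whose bases are the roots $\lambda_1,\dots,\lambda_d$ of $\sum_mh_m\lambda^{d-m}$, listed with multiplicity.

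**Problem Statement.** We seek to recover $s_K$ from $N$ consecutive samples. After chirp removal the model is translation invariant, so we number the samples $n=d,\dots,J-1$, where $J=N+d$. They depend on the values of $u$ on
$$I=\{0,\dots,J-1\}.$$
They all vanish exactly when $u$ agrees on $I$ with an element of $W$.

## III. Recovery Algorithm and Guarantees

For integers $\ell\ge1$, define
$$N_\ell=4K+\Big\lfloor\frac{2K(M-2)}{\ell}\Big\rfloor+\binom{M+\ell-2}{\ell}-(M-1),$$
$$N'_\ell=M-1+\Big\lfloor\frac{(M-1)(2K-1)}{\ell}\Big\rfloor+\binom{2K+\ell-1}{\ell}.$$

**Theorem 2** (Sampling Criterion). *Assume one of the following.*

*(a) The kernel is arbitrary, and $N\ge\min(N_\ell,N'_\ell)$ for some $\ell$.*

*(b) $N\ge4K$, and $(p_m)$ lies outside the zero set of a nonzero polynomial that depends only on $K$ and $M$.*

*Then two signals with at most $K$ spikes and the same samples have the same off-grid spikes, with the same amplitudes. In particular, a signal with $K$ off-grid spikes is uniquely determined.*

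At the first level, $N_1=N_1'=2KM$. At the second,
$$N_2=2KM-\tfrac12(M-2)(2K+1-M),\qquad N'_2\le2KM-\tfrac12(2K-1)(M-2K-1).$$
One of these is below $2KM$ whenever $M\geq3$ and $M\ne2K+1$. Higher levels can save more:

| $K$ | $M$ | Theorem 1 | Theorem 2(a), $\ell=5$ | Theorem 2(b) |
|---|---|---|---|---|
| 100 | 5 | 1000 | 572 | 400 |
| 1000 | 8 | 16000 | 6855 | 4000 |
| 2 | 201 | 804 | 376 | 8 |

The proof rests on four lemmas. We use the quantity
$$\Lambda_\ell(L,d)=2L+\frac{L(d-1)}\ell+\binom{d+\ell-1}{\ell},$$
which increases in both arguments.

**Lemma 1.** *Let $V$ be a space of functions of dimension $d\geq1$, and put $a=\dim V^{\ell-1}$ and $b=\dim V^\ell$. Then $b+Lb/a+L\le\Lambda_\ell(L,d)$ for all $L\geq 0$.*

*Proof.* Fix a basis $v_1,\dots,v_d$, and order the multi-indices of each degree lexicographically. Call $\beta$ standard if $v^\beta$ is not in the span of the earlier monomials of that degree. The standard indices of degree $j$ give a basis of $V^j$, so $b\le\binom{d+\ell-1}\ell$. If $\alpha+e_j$ is standard, so is $\alpha$. Summing over standard indices gives
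$$\ell b=\sum_{|\beta|=\ell}\sum_j\beta_j\le\sum_{|\alpha|=\ell-1}\sum_j(\alpha_j+1)=(\ell+d-1)a.\qquad\blacksquare$$

**Lemma 2.** *Let $U=\bigoplus_iA_i(n)\mu_i^n\Pi_{k_i}$ be a finite direct sum, where the $A_i$ are nonzero polynomials and the $\mu_i\neq0$ may repeat. Put $D=\sum_ik_i\deg A_i$. If a nonzero subspace $Z\subset U$ vanishes on $I$, then*
$$J\le\dim(U/Z)+D/\dim Z.\tag{3}$$
*In particular, if $U$ is spanned by finitely many sequences $A(n)\mu^n$ with $\deg A\le L$, then (3) holds with $D=L\dim U$.*

*Proof.* Put $\nu=\dim U$ and $a=\dim Z$. Write the basis elements $A_i(n)n^k\mu_i^n$ as $f_s(n)\zeta_s^n$, $1\le s\le\nu$, and form the Casoratian matrix
$$\mathbf C(x)=\big[\zeta_s^jf_s(x+j)\big]_{0\le j<\nu,\;1\le s\le\nu}.$$
Column operations replace each factor $(x+j)^k$ by $j^k$. Hence $\deg\det\mathbf C\le D$.

Next we show that $\det\mathbf C\not\equiv0$. Each row is obtained from the preceding one by the map $(\sigma v)_s(x)=\zeta_sv_s(x+1)$. If the rows are dependent over $\mathbb C(x)$, their span is therefore a proper $\sigma$-invariant subspace. A vector $v$ in its reduced row echelon basis, with pivot $s_0$, satisfies $\sigma v=\zeta_{s_0}v$.

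A nonzero rational function with $v_s(x+1)=\kappa v_s(x)$ must be constant, with $\kappa=1$. So $v$ is constant and supported where $\zeta_s=\zeta_{s_0}$. Expanding the first row in this basis expresses a non-pivot $f_s$ as a constant combination of others with the same $\zeta_s$. This contradicts independence.

Finally, assume $J>\nu-a$, since otherwise (3) is immediate. Suppose at most $j<a$ of the points $n,\dots,n+\nu-1$ lie outside $I$. Then $\mathbf C(n)$ has nullity at least $a-j$, so its determinant vanishes to at least that order at $n$. For $j\ge\nu-J$ there are $J-\nu+2j+1$ such integers $n$. Thus
$$D\ge\sum_{j=\max(0,\nu-J)}^{a-1}(J-\nu+2j+1)=a(J-\nu+a).\qquad\blacksquare$$

**Short Kernels.** We first bound how long a rational function can follow a linear recurrence.

**Lemma 3.** *Let $P,Q$ be any polynomials with $P\ne0$ and $\deg P<\deg Q\le L$. If $Qw=P$ on $I$ for some $w\in W$, then $J\le\Lambda_\ell(L,d)-1$.*

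*Proof.* Write $P=GP_0$ and $Q=GQ_0$, with $P_0,Q_0$ coprime. Put
$$a=\dim W^{\ell-1},\quad b=\dim W^\ell,\quad U=QW^\ell+PW^{\ell-1},\quad Z=(P-Qw)W^{\ell-1}.$$
Then $Z\subset U$ vanishes on $I$.

We claim that $\dim Z=a$. Otherwise $P_0v=Q_0wv$ for some nonzero exponential polynomial $v$. Choose a root of $Q_0$, and let $e$ be the least order of vanishing there among the coefficients of $v$. Every coefficient of $Q_0wv$ vanishes there to order greater than $e$, while some coefficient of $P_0v$ does not. This proves the claim, and it follows that $\dim(U/Z)\le b$.

Let $\Pi_i\mu^n$ and $\Pi_j\mu^n$ be the components of $W^{\ell-1}$ and $W^\ell$ with base $\mu$. The corresponding component of $U$ is $G(Q_0\Pi_j+P_0\Pi_i)\mu^n$. If this sum is direct, it contributes at most $Lj+(L-1)i$ to $D$.

If it is not direct, coprimality forces $j>\deg P_0$ and $i>\deg Q_0$. Then $Q_0\Pi_j+P_0\Pi_i$ contains
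$$Q_0\Pi_{\deg P_0}\oplus P_0\Pi_{\deg Q_0}=\Pi_{\deg P_0+\deg Q_0},$$
and it contains a polynomial of every larger degree up to its maximal one. So it equals $\Pi_k$ for some $k\le i+j$. The contribution to $D$ is then $k\deg G\le(L-1)(i+j)$.

Summing over $\mu$ gives $D\le Lb+(L-1)a$. Lemma 2 yields $J\le b+Lb/a+L-1$, and Lemma 1 finishes the proof. $\blacksquare$

**Long Kernels.** Generating functions exchange the roles of the spikes and the kernel.

**Lemma 4.** *If a signal has $L$ spikes, at least one of them off-grid, and all $N$ samples vanish, then $J\le\Lambda_\ell(d,L)-1$.*

*Proof.* For $|z|<1$, put $f_k=\sum_{n\ge0}u_k[n]z^n$, $f=\sum_kf_k$ and $H=\sum_mh_mz^m$. Let $\vartheta=z\,\partial_z$. By hypothesis there is $R\in\Pi_d$ with
$$F:=Hf-R=O(z^J).$$
Let $S_j$ be the set of sums of $j$ locations $\bar t_k$, with repetition allowed. Put $a=|S_{\ell-1}|$ and $b=|S_\ell|$.

The $a+b$ functions $z^\sigma H$ ($\sigma\in S_\ell$) and $z^\tau F$ ($\tau\in S_{\ell-1}$) are independent on $(0,1)$. Indeed, a nontrivial relation would extend $f$ meromorphically across $z=1$. But (2) gives $u[n]=cn^{-e}(1+O(1/n))$ with $c\ne0$ and an integer $e\ge1$. So $\vartheta^{e-1}f=-c\log(1-z)+O(1)$ as $z\uparrow1$, which excludes such an extension.

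Independent analytic functions have a nonzero Wronskian. Hence
$$\Omega(z)=\det\big[(\vartheta+\sigma)^iH\ \big|\ (\vartheta+\tau)^iF\big]_{0\le i<a+b}\not\equiv0.$$
This determinant vanishes to order at least $aJ$ at $z=0$.

For each $k$, subtract from column $\tau$ the column $\sigma=\tau+\bar t_k$ multiplied by $f_k$. By (1), the new entries are
$$E_i(z,\tau)=\sum_{k,m}\gamma_kh_m\sum_{n\ge0}\frac{(n+m+\tau)^i-(\bar t_k+m+\tau)^i}{n-\bar t_k}\,z^{n+m}-(\vartheta+\tau)^iR.$$
The fraction is a polynomial in $(n,\tau)$ of total degree less than $i$. Each series $\sum_nn^jz^n$ is rational, vanishes at infinity, and has its only pole, of order $j+1$, at $z=1$. Therefore $\Omega$ is rational, has no finite pole other than $1$, and is $O(z^{bd+a(d-1)})$ at infinity.

Now replace the last $a$ columns by their divided differences in $\tau$ of orders $j=0,\dots,a-1$. This multiplies $\Omega$ by a nonzero constant. Entry $(i,j)$ vanishes for $j>i$, and otherwise has a pole of order at most $i-j$ at $1$. So the pole of $\Omega$ has order at most
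$$\sum_{i=b}^{a+b-1}i-\sum_{j=0}^{a-1}j=ab.$$
Thus $(1-z)^{ab}\Omega$ is a nonzero polynomial, and comparing its order at $0$ with its degree gives $aJ\le ab+bd+a(d-1)$. Divide by $a$ and apply Lemma 1 to the $L$-dimensional span of the functions $z^{\bar t_k}$. $\blacksquare$

*Proof of Theorem 2.* The difference of the two signals has at most $2K$ spikes and zero samples. Suppose one of its spikes is off-grid. By (2), $Qw=P$ on $I$, with $w\in W$ and $P\ne0$.

(a) Lemma 3 gives $N<N_\ell$, and Lemma 4 gives $N<N'_\ell$. This is a contradiction.

(b) We may take $N=4K$. Since $P$ has fewer than $2K$ zeros, $w$ is nonzero on $I$. Consider the equations
$$(h*w)[n]=0\quad(d\le n<J),\qquad\Delta^{2K}(Qw)[n]=0\quad(0\le n<J-2K).$$
They define an algebraic subset of $\mathbb C^M\times\mathbb P(\Pi_{2K+1})\times\mathbb P(\mathbb C^I)$. Projection along projective factors preserves algebraic sets, so the vectors $h$ admitting a solution form an algebraic set. It remains to exhibit one $h$ outside it.

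Take $h_m=\binom dm$, so that $w=(-1)^nv(n)$ with $v\in\Pi_d$. For $P\in\Pi_{2K}$, the sequence $(-1)^nQv-P$ satisfies a linear recurrence of order $4K+d=J$. If it vanishes on $I$, it vanishes identically. Then $Qv=0$, which is impossible for nonzero $Q$ and $w$. $\blacksquare$

**Recovery Algorithm.** Compute $\rho$ on $I$ from the recursion $h*\rho=g$, starting with $\rho[0]=\dots=\rho[d-1]=0$. Fix a basis $w_1,\dots,w_d$ of $W$. On $I$ we have $u=\rho+\sum_j\omega_jw_j$ for an unknown $\omega\in\mathbb C^d$, and (2) gives
$$\Delta^K\Big(\big(\rho+\sum_j\omega_jw_j\big)Q\Big)[n]=0,\qquad0\le n<J-K.\tag{4}$$
To linearize (4), replace each product $\omega^\beta Q$, $|\beta|\le\ell$, by an unknown $Q_\beta\in\Pi_{K+1}$:
$$\Delta^K\Big(\rho\,Q_\alpha+\sum_jw_jQ_{\alpha+e_j}\Big)[n]=0,\qquad|\alpha|<\ell,\quad0\le n<J-K.\tag{5}$$
This linear system has $(K+1)\binom{d+\ell}{d}$ unknowns.

Once $Q$ and $\omega$ are known, so are $P$ and the values of $u$ on $I$. The roots of $Q$ give the locations, and the residues of $P/Q$ give the off-grid amplitudes. The sequence $u-P/Q$, with the fraction reduced, gives any on-grid amplitudes in $I$.

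Call the kernel *non-resonant* if, with $\lambda_0=1$, no ratio $\lambda_i/\lambda_j$ with $i\ne j$ is a root of unity. Almost every kernel has this property. For such kernels we take $w_j[n]=\lambda_j^n$.

**Theorem 3** (Recovery). *Let the signal have exactly $K$ spikes.*

*(a) For every $M$ and $\varepsilon>0$ there are $\ell$ and $C$ with the following property. If the spikes are off-grid and $N\ge(4+\varepsilon)K+C$, then for every kernel the components $Q_0$ of the solutions of (5) form a space of dimension at most $C$. Moreover, (4) has exactly one solution with $Q$ monic of degree $K$.*

*(b) Suppose that the kernel is non-resonant, that $N>N_\ell$, and that every on-grid $\bar t_k$ lies in $I$. Then the solutions of (5) are exactly the multiples of $(\omega^\beta Q)_\beta$.*

In case (a), restricting (4) to the computed space leaves a bilinear system whose numbers of unknowns and of independent equations do not grow with $K$. For fixed $M$ and $\varepsilon$, recovery therefore takes $O(K^3)$ arithmetic operations, one polynomial system of bounded size, and the roots of $Q$. In case (b), no polynomial system is needed.

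*Proof of (a).* Choose $\eta\in(0,1)$ with $4/(1-\eta)\le4+\varepsilon$. Choose $\ell$ with $\Gamma:=\binom{d+\ell}d^2\le(1+\eta)^\ell$, and put $q=\lceil\ell d/\eta\rceil$.

Suppose that $q$ solutions of (5) have independent components $Q_0$. Let $\mathcal A_i$ be the span of all their components with $|\beta|\le i$, and put $Y_i=\mathcal A_iW^i$. Since $\dim Y_0=q$ and $\dim Y_\ell\le q\Gamma$, some $i<\ell$ satisfies
$$\dim Y_{i+1}\le(1+\eta)\dim Y_i.$$
For $A$ in a basis of $\mathcal A_i$, equation (5) gives $uA=P_A+E_A$ on $I$, with $P_A\in\Pi_K$ and $E_A\in\mathcal A_{i+1}W$. Hence
$$Z=\operatorname{span}\{(PA-QP_A-QE_A)v:\ A\text{ in that basis},\ v\in W^i\}$$
vanishes on $I$. The space $U=Z+QY_{i+1}$ is spanned by $QY_{i+1}$ and the products $(PA-QP_A)v$. It is therefore spanned by sequences $f(n)\mu^n$ with $\deg f\le2K+\ell d$.

Reduce all coefficients modulo $Q$. Since $P$ is invertible modulo $Q$, the images of $Z$ and $Y_i$ have equal dimension. Each nonzero component of $Y_i$ is $\mathcal A_i\Pi_k\mu^n$ with $1\le k\le\ell d$. It has dimension at least $q$, and reduction removes at most $k\le\eta q$ dimensions. Thus $\dim Z\ge(1-\eta)\dim Y_i$.

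Also $\dim(U/Z)\le\dim Y_{i+1}\le q\Gamma$, so $\dim U/\dim Z\le2/(1-\eta)$. Lemma 2 gives
$$J\le q\Gamma+\frac{2(2K+\ell d)}{1-\eta},$$
which is false for large $C$. The components $Q_0$ therefore span fewer than $q$ dimensions.

Enlarge $C$ so that $N\ge N_{\ell'}$ for $\ell'=\lceil2d/\varepsilon\rceil$. Any solution of (4) with monic $\tilde Q$ of degree $K$ gives $\tilde Q(u+w)=\tilde P$ on $I$, with $w\in W$ and $\tilde P\in\Pi_K$. Then $Q\tilde Qw=Q\tilde P-P\tilde Q$ on $I$, and Lemma 3 forces the right side to be the zero polynomial. Coprimality gives $\tilde Q=Q$. Since $Q$ has no integer root, $w=0$. $\blacksquare$

Part (b) requires one more lemma.

**Lemma 5.** *Let the kernel be non-resonant and let $J>\Lambda_\ell(L,d)$. Suppose that $A_\beta,B_\alpha\in\Pi_{L+1}$, indexed by $|\beta|=\ell$ and $|\alpha|=\ell-1$, satisfy*
$$\sum_jA_{\alpha+e_j}(n)\lambda_j^n=B_\alpha(n)\quad\text{for all }\alpha\text{ and }n\in I.$$
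*Then all these polynomials are zero.*

*Proof.* Let $\mathcal R_i$ be the space of forms of degree $i$ in $X_1,\dots,X_d$. Define a linear map $\Phi$ on $\mathcal R_\ell\oplus\mathcal R_{\ell-1}$ by
$$\Phi(X^\beta)=A_\beta(n)(\lambda^\beta)^n,\qquad\Phi(X^\alpha)=B_\alpha(n)(\lambda^\alpha)^n.$$
Suppose its image $U$ is nonzero. Put $l_m=\sum_j\lambda_j^mX_j$ and $Z_m=\Phi((l_m-1)\mathcal R_{\ell-1})$. By hypothesis, $Z_0$ vanishes on $I$. The linear bijection $f(n)\mu^n\mapsto\mu^mf(n)\mu^n$ maps $Z_0$ onto $Z_m$, so all these spaces have the same dimension $a$.

The induced map $\bar\Phi:\mathcal R_\ell\to U/Z_0$ is onto, so $b:=\dim(U/Z_0)\le\binom{d+\ell-1}\ell$. The space $\bar\Phi((l_m-l_0)\mathcal R_{\ell-1})$ is the image of $Z_m$, so it has dimension at most $a$.

The Skolem–Mahler–Lech theorem [14] states that a nontrivial combination of exponentials has finitely many integer zeros if no ratio of two of its bases is a root of unity. So any hyperplane of $\mathcal R_1$ contains $l_m-l_0$ for only finitely many $m$. We can therefore choose $d+\ell-1$ of these forms so that any $d$ are independent.

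The products of $\ell$ distinct chosen forms are a basis of $\mathcal R_\ell$, as in [15]. Indeed, their number is $\dim\mathcal R_\ell$, and each is the only product that is nonzero on the line where the other $d-1$ forms vanish.

Select $b$ products whose images are a basis of $U/Z_0$. Each chosen form divides at most $a$ of them, so $\ell b\le(d+\ell-1)a$. In particular $a>0$. Lemma 2 now gives $J\le b+L(a+b)/a\le\Lambda_\ell(L,d)$, a contradiction. $\blacksquare$

*Proof of Theorem 3(b).* Regard a solution of (5) as a linear map $\mathcal Q:X^\beta\mapsto Q_\beta$, and put $\tilde Q_\beta=\mathcal Q((X-\omega)^\beta)$. For $|\alpha|<\ell$ there are $\tilde P_\alpha\in\Pi_K$ with
$$u\,\tilde Q_\alpha+\sum_j\lambda_j^n\tilde Q_{\alpha+e_j}=\tilde P_\alpha\quad\text{on }I.\tag{6}$$
Multiply (6) by $Q$ and use (2). Since $J>\Lambda_\ell(2K,d)$, Lemma 5 gives $\tilde Q_\beta=0$ for $|\beta|=\ell$.

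We descend in degree. Suppose $\tilde Q_\beta=0$ for $|\beta|=i+1$, and let $|\alpha|=i$. Then $u\tilde Q_\alpha=\tilde P_\alpha$ on $I$, so $P\tilde Q_\alpha=Q\tilde P_\alpha$ identically. Hence $\tilde Q_\alpha$ vanishes at every off-grid location. It also vanishes at every on-grid location, because $u$ differs there from the reduced fraction $P/Q$. Thus $\tilde Q_\alpha$ is a constant multiple of $Q$.

If $i\ge1$, each equation (6) with $|\alpha|=i-1$ now reads $Q^2\sum_j\kappa_j\lambda_j^n=B$ after multiplication by $Q$, where $B\in\Pi_{2K}$. Lemma 5, applied to the families $\kappa^\beta Q^2$ and $\kappa^{\alpha'}B$, gives $\kappa=0$. Hence $\tilde Q_\beta=0$ for $|\beta|=i$.

At the end only $\tilde Q_0$ remains, and it is a multiple of $Q$. Therefore $Q_\beta=\omega^\beta\tilde Q_0$. $\blacksquare$

## IV. Lower Bounds for Sparse Sampling

To assess these criteria, let $N^*(K,M)$ be the least $N$ for which the samples distinguish all signals with $K$ off-grid spikes, for every kernel of length $M$. By (1), these signals correspond exactly to the sequences $u[n]=\sum_k\gamma_k/(n-\bar t_k)$ with all $\gamma_k\neq0$. A signal with $2K$ spikes and zero samples splits into two $K$-spike signals with equal samples.

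**Theorem 4** (Lower Bounds). *Let $K\geq1$ and $M\ge2$. Then $N^*(K,M)\ge\max(4K,M)$. Moreover, $4K-1$ samples fail on a nonempty open set of real weights, so Theorem 2(b) is sharp for real kernels.*

*Proof.* Put $L=2K$. Let $Q$ be the Krawtchouk polynomial of degree $L$, which is orthogonal to $\Pi_L$ for the weights $\binom{2L-1}n$, $0\le n<2L$. As an orthogonal polynomial, it has $L$ simple real roots $\tau_k$. We use the identity
$$\sum_n(-1)^n\binom{2L-1}nf(n)=0\qquad(f\in\Pi_{2L-1}).\tag{7}$$

The polynomial $\sum_n\binom{2L-1}nQ(n)z^n$ is divisible by $(1-z)^L$, by orthogonality, and by $(1+z)^{L-1}$, by (7). It is therefore a nonzero multiple of $(1-z)(1-z^2)^{L-1}$, all of whose $2L$ coefficients are nonzero. As the $\tau_k$ lie in $(0,2L-1)$, none is an integer.

The sequence $v[n]=(-1)^nQ(n)$ satisfies the $L$ independent conditions
$$\sum_n(-1)^n\binom{2L-1}nv[n]n^i=0,\qquad 0\le i<L.$$
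By (7), their solution space is $\Pi_L$. So there is a real $P\in\Pi_L$ such that $r=P/Q$ satisfies $r(n)=(-1)^n$ for $0\le n<2L$.

The nonzero function $r(x)+r(x-1)$ vanishes at infinity and at $1,\dots,2L-1$. It must have at least $2L$ poles, so all residues $\gamma_k$ of $r$ are nonzero. For $h^0=(1,1,0,\dots,0)$, we have found $2K$ off-grid spikes with $4K-1$ consecutive zero samples.

The derivatives of $r$ with respect to $(\gamma_k,\tau_k)$ span $\Pi_{2L}/Q^2$, whose elements take arbitrary values at $0,\dots,2L-1$. So the real Jacobian of these $4K-1$ samples is onto. By the implicit function theorem, such a signal exists for every real $h$ near $h^0$, including those with $h_0h_d\neq0$.

For the bound $M$, take $u[n]=1/(n+\frac12)$. The vanishing of $M-1$ consecutive samples is an $(M-1)\times M$ Cauchy system for $h$. Its maximal minors are nonzero, so it has a solution with no zero entry. For that kernel, the amplitude of this spike cannot be determined. $\blacksquare$

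**Corollary** (Sharp Asymptotics). *We have $N^*(K,2)=4K$. For fixed $M\ge3$ and for fixed $K$, respectively,*
$$N^*=4K+O_M\big(K^{1-1/(M-1)}\big),\qquad N^*=M+O_K\big(M^{1-1/(2K)}\big).$$
*More generally, $N^*=(1+o(1))(4K+M)$ whenever $M\geq2$ and $\min(K,M)=o(\log\max(K,M))$.*

*Proof.* Theorem 4 gives the lower bounds. For the first three claims use $N_1$, then $N_\ell$ with $\ell=\lceil K^{1/(M-1)}\rceil$, then $N'_\ell$ with $\ell=\lceil M^{1/(2K)}\rceil$.

If $M=o(\log K)$, fix an integer $A\geq1$ and take $\ell=AM$. The binomial coefficient in $N_\ell$ is at most $2^{(A+1)M}=K^{o(1)}$, so $N_\ell\le(4+2/A+o(1))K$. If $K=o(\log M)$, the choice $\ell=AK$ likewise gives $N'_\ell\le(1+2/A+o(1))M$. Let $A\to\infty$. $\blacksquare$

**The Case $M=2K+1$.** This exception to strict improvement cannot be dropped altogether. The function $r(x)=x/(7x^2-13)$ satisfies $5r(n+1)+4r(n)+5r(n-1)=0$ for $|n|\le2$. Hence $N^*(1,3)=6=2KM$.

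**On-Grid Spikes.** The off-grid condition is also necessary. Take $h=(1,0,\dots,0,-1)$, and let $u$ be the indicator of $\{d-1,2d-1,\dots,2Kd-1\}$. Then $h*u$ vanishes at the $2Kd-1$ indices starting from $d$, although all $2K$ spikes lie in $I$. Any criterion covering all kernels and on-grid spikes therefore needs $N\ge2K(M-1)$.

## V. Conclusion

When either the sparsity or the kernel length is small on the logarithmic scale of the other, the worst-case number of samples for off-grid spikes is asymptotic to $4K+M$ rather than $2KM$. For almost every kernel, $4K$ samples suffice with no restriction on $K$ or $M$.

We have not determined whether $O(K+M)$ samples suffice for every kernel when $K$ and $M$ are comparable. Our guarantees also assume exact samples, and the algorithm's cost grows quickly with $M$. Stability under noise and efficient recovery for long kernels remain open.
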